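# SHARP ROW-WISE STABILITY OF SPECTRAL CLUSTERING UNDER RELATIVE KERNEL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moving the data, reselecting bandwidths, and re-optimizing kernel weights all change a fused kernel by entrywise factors. We determine how large these factors may be before normalized spectral clustering changes a label. Let the kernel be symmetric and nonnegative, and let its Laplacian eigenvalues satisfy $\lambda_k\le\rho\lambda_{k+1}$ with $\rho<1$ and $\lambda_{k+1}>0$. **First**, we prove that factors within $e^{\pm\delta}$ turn an embedding row of length $\nu$ by at most $C\delta\nu^{\gamma-1}$, for every $0<\gamma<\sqrt{1-\rho}$. The constant depends only on $k,\rho,\gamma$. No incoherence, randomness, or lower bound on the absolute eigengap is assumed. **Second**, we show that the exponent is optimal for $k\ge2$. For fixed $k$ and $\rho$, on nearly regular kernels with $n$ samples, the worst-case tolerance of a constant-margin label has polynomial order $n^{-(1-\sqrt{1-\rho})/2}$. When $\rho\le1/\log(en)$, it has order $1/\log n$. **Finally**, we certify labels against simultaneous movement of all samples, for degree-normalized mixtures of Gaussian kernels with a positive floor. When $\rho\le1/\log(en)$, the floor is inverse-polynomial, and the weight response is sufficiently regularized, a label of margin $m$ has certified radius $\Omega(m/\log^2n)$ bandwidths.

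## 1 INTRODUCTION

Multiple kernel clustering fuses several similarity matrices, embeds the samples spectrally, and assigns labels from the normalized rows. Bilevel Certified Multiple Kernel Clustering (BC-MKC; Anonymous, 2027) certifies these labels against operator-norm perturbations of frozen kernels. Its authors leave raw-feature changes open.

Converting a feature budget into an operator-norm budget does not give a useful answer. The BC-MKC verifier requires the error of the whole projector to be smaller than the shortest embedding row. This forces the budget below the eigengap divided by $\sqrt{8n}$, however well separated the clusters are. A feature perturbation has more structure: it changes each similarity by a small *fraction of itself*. The question is whether this structure protects individual labels, and by how much.

Three difficulties arise: (1) *local kernels have tiny absolute eigengaps, so the perturbation may exceed the gap by any factor*; (2) *row normalization requires an error that is small relative to each row*; and (3) *a row may be short only because large contributions cancel, and a perturbation can undo the cancellation*.

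We address them through nonnegative subsolutions of the eigenvalue equation. **First**, we bound every such subsolution at a sample in terms of that sample's row length alone. **Second**, we dominate the derivative of the embedding by a subsolution. **Finally**, we construct kernels that attain the resulting rates.

Our contributions are as follows.

- **A pointwise principle for subsolutions.** For a positive semidefinite matrix with nonpositive off-diagonal entries and boundedly many low eigenvalues, one row of the low spectral projector controls all subsolutions at that coordinate (Theorem 1).
- **The sharp row-wise exponent.** For fixed $k\ge2$, the optimal exponent under relative perturbations is $\sqrt{1-\rho}$. When $\rho\le1/\log(en)$, nearly regular kernels lose only a logarithm, which is also necessary (Theorems 2 and 4).
- **Raw-feature certification.** For degree-normalized Gaussian kernels with a floor, an explicit test covers movement of every sample, bandwidth reselection, and a regularized weight response (Theorem 3).

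## 2 RELATED WORK

### 2.1 Perturbation of Spectral Embeddings

Classical bounds control the whole eigenspace through the absolute gap (Davis & Kahan, 1970; Yu et al., 2015). Relative perturbation theory replaces this by a ratio of eigenvalues (Li, 1998). In our setting it gives row error $O(\delta)$ regardless of row length. This is exponent $\gamma=0$, with label tolerance $n^{-1/2}$ on nearly regular kernels. Huang et al. (2008) and Garg et al. (2018) study perturbed data through Euclidean eigenvector errors.

Deterministic row-wise bounds (Fan et al., 2018; Cape et al., 2019; Damle & Sun, 2020) compare norms of the perturbation with an absolute spectral separation. Sharper results use a random model (Abbe et al., 2020), as does the multi-kernel analysis of Lin et al. (2026). For relative conductance errors, Guha (2026, Theorem 23) bounds harmonic extensions pointwise through effective resistance. Hermon & Peres (2018) show that vanishing relative changes can alter mixing times.

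### 2.2 Origins of the Techniques

Square-root decay rates are familiar from Agmon (1982). The value $\gamma=1-2/p$ at which $4(p-1)/p^2=\rho$ also reflects the $L^p$ decay of Markov semigroups (Cattiaux et al., 2010). These theories measure decay using a metric or a positive reference function. The row length supplies neither, because it is subject to cancellation.

Our proof of Theorem 1 borrows the test functions and flux calculation used for optimal Hardy weights (Devyver et al., 2014; Keller et al., 2018), together with IMS localization (Simon, 1983). We apply them to a primal–dual pair and add an argument for passing eigenvalues. The auxiliary Lemma 1 adapts the idea of Sağlam (2018) of comparing a conditioned walk, in entropy, with forward and backward walks.

### 2.3 Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are spectral. Inequalities, absolute values, and positive parts are entrywise. Logarithms are natural.

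**Subsolutions.** Let $H$ be symmetric with nonpositive off-diagonal entries. Then $T_t=e^{-tH}\ge0$ for $t\ge0$. A *$\lambda$-subsolution* is a vector $g\ge0$ with $Hg\le\lambda g$. The sign pattern gives

$$v\le w,\quad v_i=w_i\quad\Longrightarrow\quad(Hv)_i\ge(Hw)_i.\tag{1}$$

Hence $Hw\le\lambda w$ implies that $w_+$ is a $\lambda$-subsolution. If $g$ is a $\lambda$-subsolution, so is $T_tg$, and $e^{\lambda t}T_tg$ is nondecreasing in $t$.

## 3 PROPOSED ANALYSIS

### 3.1 Formulation

**Embedding.** Let $W$ be an $n\times n$ kernel with degrees $d_i=\sum_jW_{ij}$ and $D=\operatorname{Diag}(d)$. Its normalized Laplacian is $H=I-D^{-1/2}WD^{-1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

**Assumption 1** (Relative gap)**.** *$W$ is symmetric and nonnegative with positive degrees, $1\le k<n$, $\lambda_{k+1}>0$, and $\lambda_k\le\rho\lambda_{k+1}$ for some $\rho\in(0,1)$.*

Let the columns of $U$ be an orthonormal basis of the bottom $k$-dimensional eigenspace. Write $u_i$ for its rows, $\nu_i=\|u_i\|$, and $z_i=u_i/\nu_i$, as in Ng et al. (2001). Since $H\sqrt d=0$, we have $\nu_i^2\ge d_i/\sum_jd_j>0$.

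**Decoder.** We use the fixed-core decoder of BC-MKC with a nonnegative core matrix $A$ whose columns sum to one. The cores are $g_c=\sum_jA_{jc}z_j$, and sample $i$ receives the label $c_i$ of its nearest core. Its margin is

$$m_i=\min_{c\ne c_i}\|z_i-g_c\|-\|z_i-g_{c_i}\|.$$

After a perturbation, rows and cores are recomputed with the same $A$. If every $z_j$ moves by less than $m_i/4$, sample $i$ keeps its label.

**Perturbations.** A symmetric $\widetilde W$ is *$\delta$-close* to $W$ if $e^{-\delta}W\le\widetilde W\le e^\delta W$.

### 3.2 Stability and Certification

**Theorem 1** (Pointwise principle for subsolutions)**.** *Let $H$ be symmetric and positive semidefinite, with nonpositive off-diagonal entries and at most $k$ eigenvalues below $b>0$. Let $P$ be its spectral projector for $[0,b)$. If $0\le\lambda<b$ and $0<\gamma<\sqrt{1-\lambda/b}$, then every $\lambda$-subsolution $g$ satisfies*

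$$g_x\le C\,\|Pe_x\|^\gamma\,\|g\|\qquad\text{for every }x,\tag{2}$$

*where $C$ depends only on $k$, $\lambda/b$, and $\gamma$.*

Subsolutions include the absolute values of eigenvectors with eigenvalue at most $\lambda$, and all their heat averages. Theorem 1 therefore limits how much cancellation a short row can conceal. It leads to our main result.

**Theorem 2** (Row-wise stability)**.** *Under Assumption 1, let $\widetilde W$ be $\delta$-close to $W$, with $\rho e^{4\delta}<1$. Its bottom eigenspace has an orthonormal basis for which the following hold at every sample $x$.*

*(a) For every $0<\gamma<\sqrt{1-\rho}$,*

$$\|\widetilde z_x-z_x\|\le C(k,\rho,\gamma)\,\delta\,\nu_x^{\gamma-1}.\tag{3}$$

*(b) Put $\ell_x=\log(e/\nu_x)$ and $\kappa_x=\ell_xe^{\rho\ell_x}/(1-\rho)$. If $\delta\kappa_x\le1/100$, then*

$$\|\widetilde z_x-z_x\|\le20\,\delta\kappa_x.\tag{4}$$

Neither bound involves $n$, the degrees, the other rows, or the size of $\lambda_{k+1}$. Part (a) has the optimal exponent. Part (b) is explicit, is independent of $k$, and has the optimal order when $\rho\ell_x$ is small.

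**Raw-feature verification.** For views $v=1,\dots,V$, let

$$K_v(i,j)=\exp\big(-\|X_i^{(v)}-X_j^{(v)}\|^2/\sigma_v^2\big)+\eta,\qquad W=\sum_v\beta_vK_v,\qquad\beta=\Pi_{\Delta_V}[\beta_0+s/\mu].\tag{5}$$

The bandwidth $\sigma_v>0$ is a fixed quantile of the pairwise distances. The floor $\eta$ is a constant regularizer (Amini et al., 2013). The prior $\beta_0$ lies in the simplex $\Delta_V$, and $\Pi_{\Delta_V}$ is Euclidean projection.

**Assumption 2** (Admissible feature changes)**.** *The parameters $\eta\in(0,1/e]$, $\beta_0$, and $\mu$ are fixed, with $\mu\beta_{\min}\ge2$, where $\beta_{\min}=\min_v\beta_{0v}$. Every sample in view $v$ moves by at most $\varepsilon\sigma_v$, with $\varepsilon\le1/20$. Bandwidths and weights are then recomputed. The scores $s$ lie in $[0,1]^V$ before and after the change.*

The trace-normalized alignment scores $s_v=\operatorname{Tr}(U^\top K_vU)/\operatorname{Tr}K_v$ used by BC-MKC lie in $[0,1]$. Every self-consistent response is therefore covered, whether or not it is unique.

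**Theorem 3** (Raw-feature certificate)**.** *Let the kernel in Eq. (5) satisfy Assumptions 1–2. Sample $i$ keeps its label under every admissible change if*

$$200\Big(28\,\varepsilon\log\frac1\eta+\frac3{\mu\beta_{\min}}\Big)\max_j\kappa_j<m_i.\tag{6}$$

*If $n\ge3$ and $\rho\le1/\log(en)$, then $\max_j\kappa_j\le6\log(en)$.*

The test uses only the nominal embedding and $\lambda_k/\lambda_{k+1}$. Suppose that $\rho\le1/\log(en)$, $\eta=n^{-O(1)}$, and $\mu\beta_{\min}$ exceeds a large multiple of $\log n/m_i$. The certified radius is then $\Omega(m_i/\log^2n)$ bandwidths, in any feature dimension. Appendix A contains the proofs.

## 4 TIGHTNESS

### 4.1 Matching Lower Bounds

Call a kernel *nearly regular* if its degrees differ by at most a factor of two. Such a kernel has $\nu_i^2\ge1/(2n)$. Set

$$\alpha^\star(\rho)=\frac{1-\sqrt{1-\rho}}2.$$

**Theorem 4** (Sharp thresholds)**.** *Fix $k\ge2$. In each case below there are, for infinitely many $n$, a nearly regular, nonnegative, positive semidefinite kernel, a core matrix, and a sample of margin at least one whose label changes under a $\delta$-close perturbation.*

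*(a) For any fixed $\rho\in(0,1)$ and $0<\alpha<\alpha^\star(\rho)$, with $\lambda_k/\lambda_{k+1}\le\rho$ and $\delta=O(n^{-\alpha})$.*

*(b) With $\lambda_k/\lambda_{k+1}=O(n^{-2/3})$ and $\delta=O(1/\log n)$.*

*In particular, Eq. (3) fails for every $\gamma>\sqrt{1-\rho}$.*

Table 1 combines Theorems 2 and 4.

| Relative gap | Always safe | Can change the label |
|---|---|---|
| fixed $\rho$ | $\delta\le c(k,\rho,\alpha)\,n^{-\alpha}$, for $\alpha>\alpha^\star(\rho)$ | $\delta=O(n^{-\alpha})$, for $\alpha<\alpha^\star(\rho)$ |
| $\rho=1/\log(en)$ | $\delta\le c/\log n$ | $\delta=O(1/\log n)$ |

Table 1: Tolerance of a label with margin at least one on nearly regular kernels, for fixed $k\ge2$.

No constant eigenvalue ratio guarantees a polylogarithmic tolerance, whereas a logarithmic ratio does. The normwise rate $n^{-1/2}$ is approached only as $\rho\to1$.

### 4.2 Limitations and Future Work

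*i) Dependence on $k$.* The constant in Eq. (3) is not intended for numerical use. We do not know whether it can be independent of $k$. *ii) Pipeline.* Theorem 3 concerns exact eigenspaces of full, degree-normalized kernels. It does not cover Nyström or consensus kernels with negative entries. Appendix B gives a first-order bound without degree normalization. *iii) Lower bounds.* Theorem 4 concerns relative kernel perturbations. We do not claim that the feature radius in Theorem 3 is optimal.

## 5 CONCLUSION

Under relative perturbations of a nonnegative kernel, and for a fixed number of clusters, the movement of an embedding row is bounded in terms of its own length and one eigenvalue ratio. The optimal exponent is $\sqrt{1-\rho}$. For nearly regular kernels with a logarithmic eigenvalue ratio, the loss is one logarithm. The explicit form of the bound certifies degree-normalized Gaussian kernel mixtures with a floor against raw-feature changes.

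## SUMMARY OF THE APPENDIX

- §A proves Theorems 1–4.
- §B treats kernels without degree normalization.

## A PROOF OF THEOREMS

### Proof of Theorem 1

*Proof.* Scale so that $b=1$, and call the target level $\bar\lambda<1$. Fix $x$ and any $\nu\in(0,1]$ with $\nu\ge\|Pe_x\|$. Define

$$M(\lambda)=\max\{g_x:\ g\ge0,\ Hg\le\lambda g,\ \|g\|\le1\},\qquad E(\lambda)=-\log\max\{M(\lambda),\nu\}.$$

The function $M$ is nondecreasing, is at most one, and vanishes for $\lambda<0$. We must show that $E(\bar\lambda)\ge\gamma\log(1/\nu)-C$.

Fix $0<\eta\le1-\bar\lambda$ and an integer $L\ge1$. Call a level *regular* if its distance from the spectrum is at least $\eta$. Constants $C$ in this proof depend only on $k,\bar\lambda,\eta,L$.

① **We first show that passing eigenvalues costs little.** Let $-\eta\le\lambda_0<\lambda_1\le\bar\lambda$, with $\lambda_0$ regular, and put $\Delta=\lambda_1-\lambda_0$. (These are levels, not eigenvalues.) Let $g$ attain $M(\lambda_1)$. With $\tau=1/\eta+2E(\lambda_0)/(1-\bar\lambda)$, define for $0\le t\le\tau$

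$$w_t=e^{-t\Delta}g-F_t(H)g,\qquad F_t(\lambda')=\frac{e^{-t(\lambda'-\lambda_0)}}{1-e^{-\tau(\lambda'-\lambda_0)}}.$$

Since $F_0-F_\tau=1$,

$$(\partial_t+H-\lambda_0)w_t=e^{-t\Delta}(H-\lambda_1)g\le0,\qquad w_\tau-w_0=e^{-\tau\Delta}g\ge0.$$

By Eq. (1), $(\partial_t+H-\lambda_0)(w_t)_+\le0$ for almost every $t$. Integration shows that $\bar w=\tau^{-1}\int_0^\tau(w_t)_+\,dt$ is a $\lambda_0$-subsolution.

Because $\tau\eta\ge1$, we have $|F_t|\le2$ on the spectrum, so $\|\bar w\|\le3$. For $\lambda'\ge1$ and $t\ge\tau/2$, we also have $|F_t(\lambda')|\le2e^{-E(\lambda_0)}$. Splitting $e_x$ by $P$ gives

$$3M(\lambda_0)\ge\bar w_x\ge\tfrac12\big(e^{-\tau\Delta}M(\lambda_1)-2\nu-2e^{-E(\lambda_0)}\big).$$

Thus $e^{-E(\lambda_1)}\le10e^{\tau\Delta}e^{-E(\lambda_0)}$, and

$$E(\lambda_1)\ge\Big(1-\frac{2\Delta}{1-\bar\lambda}\Big)E(\lambda_0)-C.\tag{7}$$

② **At regular levels, we bound the growth of $M$ by duality.** If $g$ is feasible at $\lambda'$ and $\lambda$ is regular, then $w=g-(\lambda'-\lambda)(H-\lambda)^{-1}g$ satisfies $Hw\le\lambda w$. Taking $w_+$ gives $M(\lambda')\le M(\lambda)+2|\lambda'-\lambda|/\eta$. Hence $M$ and $E$ are Lipschitz on regular intervals, and $E'=0$ where $M<\nu$.

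Fix a regular $\lambda\in[0,\bar\lambda]$ with $M=M(\lambda)\ge\nu$. The projection of $e_x$ onto the polyhedral cone of $\lambda$-subsolutions is $Mg$, where $g$ is the unique unit maximizer. The optimality conditions give $y,s\ge0$ with

$$(H-\lambda)y=e_x-Mg+s,\qquad s_ig_i=0,\qquad y_i\,((H-\lambda)g)_i=0.$$

Write $K_{ij}=-H_{ij}\ge0$ for $i\ne j$, and call $i,j$ neighbors if $K_{ij}>0$. Suppose that $g_i=0$, so $i\ne x$. If $y_i>0$, the last condition shows that $g$ vanishes at all neighbors of $i$. If $y_i=0$, the first condition reads $-\sum_jK_{ij}y_j=s_i\ge0$, so $y$ vanishes at all neighbors of $i$. We may therefore set $y=0$ on $\{g=0\}$ and obtain

$$(H-\lambda)y=e_x-Mg,\qquad y_i\,((H-\lambda)g)_i=0,\qquad\|y\|\le1/\eta.\tag{8}$$

For $\lambda'>\lambda$, pair Eq. (8) with a maximizer $g'$ at $\lambda'$. This gives $M(\lambda')\le M+(\lambda'-\lambda)\langle y,g'\rangle$. Compactness and uniqueness give $g'\to g$ as $\lambda'\downarrow\lambda$. Wherever the derivative exists,

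$$-E'(\lambda)\le\langle y,g\rangle/M.\tag{9}$$

③ **Next, we reduce the estimate to one dimension.** Put $r_i=y_i/g_i$ on $\{g>0\}$. Sums in steps ③–⑤ run over this set. By Eq. (8),

$$\sum_jK_{ij}g_ig_j(r_i-r_j)=M\,\mathbf 1\{i=x\}-Mg_i^2.$$

Summing over $\{r_i>r\}$ yields

$$0\le\sum_{r_j\le r<r_i}K_{ij}g_ig_j(r_i-r_j)=M\,\mathbf 1\{r_x>r\}-M\sum_{r_i>r}g_i^2\le M.\tag{10}$$

Taking $r=r_x$ shows that every $r_i\le r_x\le1/(\eta M)$.

For Lipschitz $F$, let $v_i=g_iF(r_i)$, extended by zero. Expanding the quadratic form gives

$$\langle v,(H-\lambda)v\rangle=\sum_{i<j}K_{ij}g_ig_j\big(F(r_i)-F(r_j)\big)^2+\sum_iF(r_i)^2g_i((H-\lambda)g)_i.$$

The last sum is nonpositive. For $r_j<r_i$, Cauchy–Schwarz gives $(F(r_i)-F(r_j))^2\le(r_i-r_j)\int_{r_j}^{r_i}F'^2$. Equation (10) then implies

$$\langle v,(H-\lambda)v\rangle\le M\int_0^\infty F'(r)^2\,dr.\tag{11}$$

Let $\omega$ be the measure on $\mathbb R$ that places mass $y_ig_i/M$ at $\log r_i$ whenever $y_i>0$. Its total mass is the right side of Eq. (9). Write $E=\log(1/M)$. Then $\omega((-\infty,-E])\le\sum_ig_i^2=1$, and $\omega$ vanishes above $E+\log(1/\eta)$.

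④ **We bound the mass of a unit interval.** For $r>0$, take $v=\min(y,rg)$. Then $\|v\|\le r$, and Eq. (11) gives $\langle v,(H-\lambda)v\rangle\le Mr$. Moreover,

$$(H-\lambda)v\ge-Mg.$$

Where $v_i=y_i$, this follows by comparison with $y$ in Eq. (1). Elsewhere $y_i>0$, so $((H-\lambda)g)_i=0$, and we compare with $rg$.

The matrix $R=(H+1)^{-1}$ is nonnegative and has norm at most one. Put $q=R(H-\lambda)v=v-(1+\lambda)Rv$, so $q\ge-MRg$. Using $\frac{\lambda'-\lambda}{\lambda'+1}\le\frac{\lambda'-\lambda}{\lambda+1}$ for $\lambda'\ge0$, we obtain

$$\|q\|^2=\langle v,q\rangle-(1+\lambda)\langle Rv,q\rangle\le Mr+2M\|v\|\le3Mr.$$

Regularity gives $\|q\|\ge\eta\|v\|/3$. If $r/e\le r_i\le r$, then $y_ig_i=v_i^2/r_i\le ev_i^2/r$. Therefore

$$\omega([\log r-1,\log r])\le\frac{e\|v\|^2}{Mr}\le\frac{75}{\eta^2}.\tag{12}$$

⑤ **We now count the low eigenvalues.** For Lipschitz $G$ of compact support, take $F(r)=\sqrt r\,G(\log r)$ in Eq. (11). Then $\|v\|^2=M\int G^2d\omega$, and

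$$\langle v,(H-1)v\rangle\le M\mathcal Q(G),\qquad\mathcal Q(G)=\int\big(G'^2+\tfrac14G^2\big)\,ds-(1-\lambda)\int G^2d\omega.$$

The map $G\mapsto v$ is linear, and $H-1$ has at most $k$ negative eigenvalues. So $\mathcal Q$ is not negative definite on any space of dimension $k+1$.

For $j\in\mathbb Z$, let $G_j(s)=\cos\frac{\pi(s-jL)}{2L}$ on $|s-jL|\le L$, and zero elsewhere. Then $\sum_jG_j^2=1$. Windows of equal parity are $\mathcal Q$-orthogonal, so at most $2k$ windows have $\mathcal Q(G_j)<0$. For these, Eq. (12) gives $\int G_j^2d\omega\le150L/\eta^2$. Every other window satisfies

$$\int G_j^2d\omega\le\frac{L(1+\pi^2/L^2)}{4(1-\lambda)}.$$

At most $(2E+\log(1/\eta))/L+3$ windows meet $[-E,E+\log(1/\eta)]$. Summing over them and using Eq. (9) gives, almost everywhere on regular intervals,

$$-E'(\lambda)\le\frac{p\,E(\lambda)}{1-\lambda}+C,\qquad p=\frac{1+\pi^2/L^2}2.\tag{13}$$

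⑥ **Finally, we integrate from $-\eta$ to $\bar\lambda$.** Let $\Psi(\lambda)=E(\lambda)(1-\lambda)^{-p}$. Equation (13) gives $\Psi'\ge-C$ on regular intervals. The remaining levels form at most $k$ intervals of total length at most $2k\eta$, each with a regular left endpoint. Apply Eq. (7) across each of them. Since $E(-\eta)=\log(1/\nu)$, for small $\eta$ we obtain

$$E(\bar\lambda)\ge\Big(1-\frac{4k\eta}{1-\bar\lambda}\Big)\Big(\frac{1-\bar\lambda}{1+\eta}\Big)^p\log\frac1\nu-C.$$

The coefficient tends to $\sqrt{1-\bar\lambda}$ as $\eta\to0$ and $L\to\infty$. Fix $\eta,L$ so that it exceeds $\gamma$, and let $\nu$ decrease to $\|Pe_x\|$. ∎

### Proof of Theorem 2

Let $\xi$ be symmetric with $|\xi_{ij}|\le1$. Define the symmetric matrix $B$ by

$$\langle f,Bg\rangle=\sum_{i<j}\xi_{ij}W_{ij}\Big(\frac{f_i}{\sqrt{d_i}}-\frac{f_j}{\sqrt{d_j}}\Big)\Big(\frac{g_i}{\sqrt{d_i}}-\frac{g_j}{\sqrt{d_j}}\Big),$$

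and put $\mathcal D_t=\int_0^tT_sBT_{t-s}\,ds$. Note that $|\langle f,Bg\rangle|\le\|H^{1/2}f\|\,\|H^{1/2}g\|$.

**Lemma 1.** *If $\|f\|,\|g\|\le1$ and $\ell,t\ge0$, then $|\langle f,\mathcal D_tg\rangle|\le\ell\,\langle|f|,T_t|g|\rangle+2e^{-\ell}$.*

*Proof.* First let $f,g>0$ and $h=\langle f,T_tg\rangle$. Put $v=D^{-1/2}T_sf$, $w=D^{-1/2}T_{t-s}g$, and $\Phi(s)=\sum_id_iv_iw_i\log(w_i/v_i)$. For a pair $i<j$, write $p=v_iw_j$, $q=v_jw_i$, and $N=(v_i-v_j)(w_i-w_j)$. Differentiation gives

$$\Phi'(s)=\sum_{i<j}W_{ij}\big[(p-q)\log(p/q)+2N\big].$$

We have $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$. The arithmetic–geometric mean inequality gives $N\ge-(\sqrt p-\sqrt q)^2$. Each bracket is therefore at least $2|N|$.

Jensen's inequality gives $\Phi(t)\le h\log(\|g\|^2/h)$ and $-\Phi(0)\le h\log(\|f\|^2/h)$. Hence

$$|\langle f,\mathcal D_tg\rangle|\le\tfrac12\big(\Phi(t)-\Phi(0)\big)\le h\log(1/h)\le\ell h+e^{-\ell-1}.$$

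Continuity extends this to $f,g\ge0$. Splitting both vectors into positive and negative parts proves the lemma. ∎

*Proof of the theorem.* Write $\widetilde W=W(\delta)$, where $W_{ij}(\theta)=W_{ij}e^{\theta\xi_{ij}}$ and $|\xi_{ij}|\le1$. By the min–max principle, each eigenvalue changes by a factor within $e^{\pm2\theta}$. The eigenvalue ratio thus stays at most $\rho e^{4\delta}<1$, and the bottom projector $P(\theta)$ is smooth. Transport the orthonormal basis by $\dot U=\dot PU$, so that $P\dot U=0$.

In steps ①–③, all quantities are evaluated at one $\theta$. Put $a=\lambda_k$, $b=\lambda_{k+1}$, $Q=I-P$, $\Lambda=U^\top HU$, $\nu=\nu_x$, and $\ell=\log(e/\nu)$.

① **We express the derivative through the heat flow.** With $\zeta=\dot DD^{-1}$, we have $\|\zeta\|\le1$ and $\dot H=B-\frac12(\zeta H+H\zeta)$. Let $Y=\frac12Q\zeta U-\dot U$. Differentiating $HU=U\Lambda$ gives

$$HY-Y\Lambda=Q(BU-\zeta U\Lambda),\qquad Y=QY,\qquad\|\dot u_x\|\le\nu+\|e_x^\top Y\|.\tag{14}$$

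Multiplying by $H^{-1/2}$ on the range of $Q$ yields $(1-a/b)\|H^{1/2}Y\|\le\sqrt a+a/\sqrt b$. Thus $\|Y\|\le2/(1-a/b)$.

Let $\mathcal Z_t=\int_0^tT_s\zeta T_{t-s}\,ds$, so $|\mathcal Z_t|\le tT_t$. Integrating the derivative of $T_sYe^{s\Lambda}$ gives

$$Y=\big[T_tY+Q(\mathcal D_tU-\mathcal Z_tU\Lambda)\big]e^{t\Lambda}.\tag{15}$$

Lemma 1 with $\ell=0$ also gives $\|\mathcal D_t\|\le2$.

② **A single long time gives the explicit bound.** Take $t=\ell/b$. Then $\|T_te_x\|\le\nu+\nu/e\le1.4\nu$. Lemma 1 gives $\|e_x^\top\mathcal D_t\|\le2.2\ell\nu$, and $a\|e_x^\top\mathcal Z_t\|\le1.4\ell\nu$.

Writing $Q=I-P$ in Eq. (15) adds a row of norm at most $\nu(2+\ell)$. Also $\|T_tY\|\le\nu\|Y\|/e$. With Eq. (14), these estimates give

$$\frac{\|\dot u_x\|}\nu\le\frac{10\,\ell\,e^{\ell a/b}}{1-a/b}.\tag{16}$$

③ **Short times and Theorem 1 give the sharp exponent.** Choose $\rho<\rho_1<\rho_2<1$ and $\gamma'$ with $\gamma<\gamma'<\sqrt{1-\rho_2}$. We may assume $\rho e^{4\delta}\le\rho_1$, since otherwise Eq. (3) is trivial for large $C$. Put $\lambda=\rho_2b$. Constants now depend only on $k,\rho,\gamma$.

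The vector $\boldsymbol\nu=(\nu_i)_i$ is an $a$-subsolution. Indeed, $Uz_i^\top\le\boldsymbol\nu$ with equality at $i$, so Eq. (1) gives $(H\boldsymbol\nu)_i\le u_i\Lambda z_i^\top\le a\nu_i$. Hence $G=T_{1/b}\boldsymbol\nu$ is an $a$-subsolution with $\|G\|\le\sqrt k$, and $T_t\boldsymbol\nu\le eG$ for $0\le t\le1/b$.

Let $v$ be a unit eigenvector of $\Lambda$, and put $\phi=Uv$ and $\psi=Yv$. Then $|\phi|\le\boldsymbol\nu$. Define $\epsilon_t=(|\mathcal D_t\phi|-\ell T_t|\phi|)_+$. Testing Lemma 1 against the normalized vector $\operatorname{sign}(\mathcal D_t\phi)\epsilon_t$ shows that $\|\epsilon_t\|\le2e^{-\ell}\le\nu$. Since $|Pf|\le\|f\|\boldsymbol\nu$ for every $f$, Eq. (15) gives

$$|\psi|\le e^{\lambda t}T_t|\psi|+C_0\ell G+e\,\epsilon_t,\qquad0\le t\le1/b.\tag{17}$$

Let $w=b\int_0^{1/b}e^{\lambda t}T_t|\psi|\,dt$. Averaging Eq. (17), and then using it at $t=1/b$, gives

$$|\psi_x|\le w_x+C_0\ell G_x+e\nu,\qquad(H-\lambda)w\le b\,(C_0\ell G+e\,\epsilon_{1/b}).$$

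Since $(H-\lambda)G\le-(\rho_2-\rho_1)bG$, the vector

$$w'=w+\frac{C_0\ell}{\rho_2-\rho_1}G-eb\,(H-\lambda)^{-1}\epsilon_{1/b}$$

satisfies $Hw'\le\lambda w'$. The distance from $\lambda$ to the spectrum is at least $b\min(\rho_2-\rho_1,1-\rho_2)$. The last term therefore has norm at most $C\nu$, and $\|w'\|\le C\ell$.

Theorem 1 applied to $(w')_+$ gives $|\psi_x|\le w'_x+C\nu\le C\ell\nu^{\gamma'}\le C\nu^\gamma$. Summing over an eigenbasis of $\Lambda$ and using Eq. (14), we obtain

$$\|\dot u_x\|\le C_1\nu^\gamma.\tag{18}$$

④ **Finally, we integrate along the path.** Both $\|\dot z_x\|$ and $|\dot\ell|$ are at most $\|\dot u_x\|/\nu$. From now on, $\nu_x,\ell_x,\kappa_x$ denote nominal values.

For (a), Eq. (18) shows that $\nu^{1-\gamma}$ changes at rate at most $C_1$. If $2C_1\delta\le\nu_x^{1-\gamma}$, it stays above half its initial value, so $\|\widetilde z_x-z_x\|\le2C_1\delta\nu_x^{\gamma-1}$. Otherwise Eq. (3) is trivial with $C=4C_1$.

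For (b), the hypothesis gives $\rho e^{4\delta}\le\rho+(1-\rho)/(20\ell_x)$. While $|\ell-\ell_x|\le0.2$, the right side of Eq. (16) is at most $10\cdot1.2\,e^{0.25}\kappa_x/0.95<17\kappa_x$. Since $17\delta\kappa_x<0.2$, this holds on the whole path. Equation (4) follows. ∎

### Proof of Theorem 3

*Proof.* ① **We bound the change in each kernel.** Every distance in view $v$, and hence its quantile, changes by at most $2\varepsilon\sigma_v$. Let $r$ be a distance divided by the bandwidth. Then $\log(1+r)$ changes by at most

$$-\log(1-4\varepsilon)-\log(1-2\varepsilon)\le7\varepsilon.$$

Put $R=\sqrt{\log(1/\eta)}\ge1$. The derivative of $\log(e^{-r^2}+\eta)$ with respect to $\log(1+r)$ has modulus at most

$$2r(1+r)\min\{1,e^{R^2-r^2}\}\le2R(1+R)\le4R^2,$$

because $r(1+r)e^{-r^2}$ decreases for $r\ge1$. Each logarithmic kernel entry thus changes by at most $28\varepsilon\log(1/\eta)$.

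② **We include the weights and apply Theorem 2.** Simplex projection gives $\beta_v=(\beta_{0v}+s_v/\mu-\tau)_+$ for some $\tau\in[0,1/\mu]$. Hence $|\beta_v-\beta_{0v}|\le1/\mu$, and any two responses satisfy $|\log(\widetilde\beta_v/\beta_v)|\le3/(\mu\beta_{\min})$.

The fused kernels are therefore $\delta$-close, with $\delta$ equal to the parenthesis in Eq. (6). Since $m_i\le2$, Eq. (6) gives $\delta\kappa_j<1/100$ for all $j$, which also implies $\rho e^{4\delta}<1$. By Theorem 2(b), every row moves by less than $m_i/10$, so the label is unchanged.

Finally, $d_j\ge1+\eta$ and $\sum_jd_j\le n^2(1+\eta)$, so $\ell_j\le\log(en)$. For $n\ge3$ and $\rho\le1/\log(en)<1/2$, this gives $\kappa_j\le2e\log(en)$. ∎

### Proof of Theorem 4

*Proof.* ① **We reduce to weighted networks.** Given masses $\pi_i>0$ and symmetric conductances $c_{ij}\ge0$, let $\mathcal Lf(i)=\pi_i^{-1}\sum_{j\ne i}c_{ij}(f_i-f_j)$. Choose $S$ at least four times every rate $\pi_i^{-1}\sum_jc_{ij}$ in both the nominal and perturbed networks. Set $W_{ij}=c_{ij}$ for $i\ne j$, and $W_{ii}=S\pi_i-\sum_jc_{ij}$.

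Then $W$ is nonnegative and diagonally dominant, hence positive semidefinite. Its Laplacian is similar to $\mathcal L/S$. The row $z_i$ is proportional to the values at $i$ of the $\pi$-orthonormal bottom eigenfunctions. Relative changes of size $O(\delta)$ in masses and conductances give an $O(\delta)$-close kernel.

Replace vertex $i$ by $n_i=\lceil\pi_i/\min_j\pi_j\rceil$ copies, with entries $W_{ij}/(n_in_j)$, using the nominal $n_i$ for both kernels. The nominal kernel becomes nearly regular and stays positive semidefinite. This adds only the eigenvalue one, which exceeds all existing eigenvalues, and it preserves the normalized rows. Moreover, $n\asymp\sum_i\pi_i/\min_i\pi_i$.

It suffices to treat $k=2$. For larger $k$, add $k-2$ isolated vertices of mass one, each serving as its own core.

② **A path with geometric masses proves (a).** As $q\uparrow1$,

$$\frac{(1-q^\alpha)(1-q^{1-\alpha})}{(1-\sqrt q)^2}\longrightarrow4\alpha(1-\alpha)<\rho.$$

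Fix $q<1$ such that $a=(1-q^\alpha)(1-q^{1-\alpha})\le\rho(1-\sqrt q)^2$. For large $N$, put $\delta=q^{\alpha N}$.

Take vertices $+,-,1,\dots,N$. Join $+$ to $-$ with conductance $a/2$, join $\pm$ to $1$ with conductance $q(1\pm\delta)/2$, and join $j-1$ to $j$ with conductance $q^j$ for $2\le j\le N$. Define

$$\phi(\pm)=\pm1,\qquad\phi(j)=q^{\alpha(N-j)},$$

$$\pi_j=q^j\ \ (j<N),\qquad\pi_N=\frac{q^N}{1-q^{1-\alpha}},\qquad\pi_\pm=1+\frac{q(1\pm\delta)(1\mp\phi(1))}{2a}.$$

Substitution gives $\mathcal L\phi=a\phi$.

The function $f(j)=q^{-j/2}$, with $f(\pm)=0$, satisfies $\mathcal Lf\ge(1-\sqrt q)^2f$ on the path. The first Dirichlet eigenvalue of the path is therefore at least $(1-\sqrt q)^2$. By min–max, so is $\lambda_3(\mathcal L)$. Hence $\lambda_2(\mathcal L)=a\le\rho\lambda_3(\mathcal L)$.

Use $+$ and $-$ as the cores. Since $\phi(N)=1$, we have $z_N=z_+$. Since $|\phi|\le1$, we have $\|z_+-z_-\|\ge\sqrt2$. Exchanging $+$ and $-$ changes all masses and conductances by factors $1+O(\delta)$, and in the exchanged network $z_N=z_-$. Since $n\asymp q^{-N}$, we have $\delta\asymp n^{-\alpha}$.

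If Eq. (3) held for some $\gamma>\sqrt{1-\rho}$, choose $\alpha<\alpha^\star(\rho)$ with $2\alpha>1-\gamma$. All rows would then move by $o(1)$, contradicting this change of label.

③ **A leaking path proves (b).** Let $m=e^{-2N}$. Take a vertex $\circ$ of mass one, a vertex $0$ of mass $m$, and vertices $1,\dots,N$ of mass $m^3$. For $1\le j\le N$, join $j$ to $j-1$ with conductance $m^3$, and to $\circ$ with conductance $m^3\varsigma$, where $\varsigma=2\cosh\vartheta-2$.

The nominal and perturbed networks use $\vartheta=1+3/N$ and $\vartheta=1-3/N$. They are $O(1/N)$-close, and $n\asymp e^{6N}$.

For large $N$, the Dirichlet bound gives $\lambda_3(\mathcal L)\ge\varsigma\ge1$. Testing with the indicators of $\circ$ and $0$ gives $\lambda_2(\mathcal L)\le m^2=O(n^{-2/3})$.

Normalize the second eigenfunction by $\max|\phi|=1$ and $\phi(0)\ge0$. Orthogonality to constants gives $|\phi(\circ)|\le2m$. The maximum principle on the path gives

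$$\big|\phi(j)-h_j\phi(0)-(1-h_j)\phi(\circ)\big|\le m^2,\qquad h_j=\frac{\cosh(\vartheta(N+\frac12-j))}{\cosh(\vartheta(N+\frac12))}.$$

Thus $\phi(0)\to1$ and $\sum_i\pi_i\phi(i)^2\sim m$. In the corresponding basis, $z_\circ\to(1,0)$ and $z_0\to(0,1)$. The slope of $z_N$ tends to

$$\lim h_N/\sqrt m=(1+e^{-1})e^{\mp3}.$$

This is below $0.07$ for the nominal network and above $27$ for the perturbed one. With cores $\circ$ and $0$, vertex $N$ has margin greater than one and changes its label. ∎

## B KERNELS WITHOUT DEGREE NORMALIZATION

BC-MKC embeds samples using the top eigenvectors of the kernel itself. For a symmetric nonnegative kernel, the same exponent holds to first order, with an absolute-gap factor.

Let $H=\|W\|I-W$, and suppose that $b=\lambda_{k+1}(H)>0$ and $a=\lambda_k(H)\le\rho b$. If $|\dot W|\le W$ and $\dot U=\dot PU$, then for $0<\gamma<\sqrt{1-\rho}$,

$$\|\dot u_x\|\le C(k,\rho,\gamma)\,\frac{\|W\|}b\,\nu_x^\gamma.$$

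*Proof.* Choose $\lambda=\rho_2b$ with $\rho<\rho_2<1-\gamma^2$. In an eigenbasis, a column $\phi$ of $U$ with eigenvalue $\lambda_i$ has derivative $\psi$ satisfying $(H-\lambda_i)\psi=Q\dot W\phi$.

The right side is bounded in modulus by $G=W\boldsymbol\nu+\|W\|\boldsymbol\nu$. This is an $a$-subsolution, because $W\ge0$ commutes with $H$. Equation (1) gives $(H-\lambda)|\psi|\le G$, so $|\psi|+G/(\lambda-a)$ is a $\lambda$-subsolution. Its norm is at most $C\|W\|/b$, and Theorem 1 gives the claim. ∎
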